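\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox,xspace}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Observation,sibling=theorem]{observation}
\declaretheorem[name=Claim,sibling=theorem]{claim}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\fac}{\mathbb{F}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\far}{\mathsf{far}}
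\newcommand{\err}{\mathsf{err}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\win}{w^{\mathrm{in}}}
\newcommand{\wout}{w^{\mathrm{out}}}
\newcommand{\kmed}{$k$-\textsc{Median}\xspace}
\newcommand{\kcenter}{$k$-\textsc{Center}\xspace}
\newcommand{\probname}{\textsc{Hybrid $k$-Clustering}\xspace}
\newtcolorbox{mybox}[1]{colback=white,colframe=gray!75!black,colbacktitle=white,coltitle=black,sharp corners=all,title={#1}}

\title{Hybrid $k$-Clustering in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\probname asks for $k$ balls of radius $r$ that minimize the total distance from $n$ given points of $\real^d$ to the union of the balls. Fomin, Golovach, Inamdar, Saurabh, and Zehavi showed that cost and radius can both be approximated within $1+\eps$ in time $2^{(kd/\eps)^{\Oh(1)}}n^{\Oh(1)}$. Gadekar and Inamdar lowered the exponent to $k\log k\cdot\eps^{-\Oh(1)}$.

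We give an approximation scheme that is subexponential in $k$ in every fixed dimension $d\ge2$. It is deterministic, uses balls of radius $(1+\delta)r$, has cost at most $1+\eps$ times the optimum, and runs in time
\[
\Oh(n\log n)+2^{\Oh\left(k^{1-1/d}\log(1/\delta)+1/\eps^{d-1}\right)}.
\]
Under the Exponential-Time Hypothesis, the factor $k^{1-1/d}$ in the exponent cannot be improved. In the plane, for $\delta=\eps$, we obtain time $\Oh(n\log n)+(1/\eps)^{\Oh(\sqrt k)}$ for all $k$ and $\eps$. We also show that, for fixed $\eps$, the enlargement of the radius can be avoided in time $n^{\Oh(k^{1-1/d})}$, which is again optimal.
\end{abstract}

\section{Introduction}

Consider a company that opens $k$ depots and delivers to every address within distance $r$ of a depot. Any other customer has to meet the courier at the edge of the delivery zone, and the company wants the total length of these trips to be small. The customers constrain a solution in two ways. For a customer far from all depots, a rough idea of where the depots are is enough to estimate the trip. A customer at the edge of the zone may pay nothing, and then even a tiny displacement of a depot causes an unbounded relative error. Fomin, Golovach, Inamdar, Saurabh, and Zehavi~\cite{FGISZ24} introduced this problem as a common generalization of \kmed and \kcenter. In this paper we study how fast it can be approximated in a Euclidean space of fixed dimension.

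We use the notation of~\cite{FGISZ24}. The Euclidean distance from a point $p$ to a point or set $X$ is $\dist(p,X)$, and $\dist_r(p,X)\coloneqq\max\{\dist(p,X)-r,0\}$.

\begin{mybox}{\probname}
\textbf{Input.} A (multi)set $P$ of $n$ points in $\real^d$, a number of centers $k\le n$, and a radius $r\ge0$.\\
\textbf{Task.} Among all $F\subset\real^d$ with $|F|\le k$, minimize
\[
\cost_r(P,F)\coloneqq\sum_{p\in P}\dist_r(p,F).
\]
\end{mybox}

The minimum is denoted by $\OPT_r(P)$, or just $\OPT_r$. The case $r=0$ is \kmed, and deciding whether $\OPT_r=0$ is the decision version of \kcenter.

\subsection{Our Results and Techniques}

A set $F$ of at most $k$ centers is an \emph{$(\alpha,\beta)$-approximation} if $\cost_{\beta r}(P,F)\le\alpha\cdot\OPT_r$. The main theorem of~\cite{FGISZ24} is a randomized $(1+\eps,1+\eps)$-approximation in time $2^{(kd/\eps)^{\Oh(1)}}n^{\Oh(1)}$. Gadekar and Inamdar~\cite{GI25} improved the time to $2^{\Oh(k\log k\cdot\eps^{-5}\log^2(1/\eps))}n^{\Oh(1)}$, also with a randomized algorithm. To our knowledge, every published scheme has an exponent at least linear in $k$, even in the plane and for constant $\eps$.

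The known lower bounds are smaller. The optimal \kcenter radius is the radius of the smallest ball enclosing some at most $d+1$ input points. By trying all these radii, one turns an $(\alpha,\beta)$-approximation for \probname into a $\beta$-approximation for \kcenter. The results of Blank et al.~\cite[Theorems 1 and 2, Remark 3]{BBC26} on continuous Euclidean \kcenter therefore give the following.

\begin{proposition}\label{prop:lower}
Assume the Exponential-Time Hypothesis (ETH). Fix $d\ge2$, $\alpha\ge1$, and a computable function $g$. Then \probname in $\real^d$ has
\begin{itemize}
\item no $(\alpha,1+\delta)$-approximation, for $\delta$ given in the input, in time $g(k)\cdot(1/\delta)^{o(k^{1-1/d})}\cdot n^{\Oh(1)}$, and
\item no $(\alpha,1)$-approximation in time $g(k)\cdot n^{o(k^{1-1/d})}$.
\end{itemize}
Moreover, for some constant $\delta_0>0$, there is no $(\alpha,1+\delta_0)$-approximation in the plane in time $2^{o(\sqrt k)}\cdot n^{\Oh(1)}$.
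\end{proposition}

For \kcenter the exponent $k^{1-1/d}$ is attained~\cite{AP02}, because a ball interacts only with points near it. A center of a hybrid solution can serve points at any distance. \emph{Is the exponent $k^{1-1/d}$ attainable nevertheless?} We show that it is. The accuracy of the cost and that of the radius play different roles, so we give them separate parameters. Let
\[
\Psi(k,\eps)\coloneqq\min\Big\{k,\ (k/\eps)^{\frac{d-1}{d+1}}\Big\}\cdot\log\Big(2+\frac1{k\eps^d}\Big).
\]

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Fix $d\ge2$. There is a deterministic algorithm that, given an instance of \probname in $\real^d$ and $0<\eps,\delta\le1/2$, returns a $(1+\eps,1+\delta)$-approximation in time
\[
\Oh(n\log n)+(1/\delta)^{\Oh(k^{1-1/d})}\cdot2^{\Oh(\Psi(k,\eps))}.
\]
\end{restatable}

With $u=1/(\eps k^{1/d})$, we have
\[
\Psi(k,\eps)\le k^{1-1/d}\,u^{\frac{d-1}{d+1}}\log(2+u^d)=\Oh\big(k^{1-1/d}(1+u^{d-1})\big)=\Oh\big(k^{1-1/d}+1/\eps^{d-1}\big),
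\]
which gives the bound in the abstract. For all $\eps\ge k^{-1/d}$, and also for every fixed $\eps$, the time is $\Oh(n\log n)+(1/\delta)^{\Oh(k^{1-1/d})}$. This matches Proposition~\ref{prop:lower}. Our method also matches the second item of the proposition.

\begin{theorem}\label{thm:exact}
Fix $d\ge2$. For $0<\eps\le1/2$, a $(1+\eps,1)$-approximation for \probname in $\real^d$ can be computed deterministically in time $n^{\Oh(k^{1-1/d})}\cdot2^{\Oh(\Psi(k,\eps))}$.
\end{theorem}

In the plane, the remaining range $\eps<k^{-1/2}$ is covered by combining our preprocessing with an algorithm of Marx and Pilipczuk~\cite{MP15}.

\begin{corollary}\label{cor:plane}
For $0<\eps\le1/2$, a $(1+\eps,1+\eps)$-approximation for \probname in $\real^2$ can be computed in time $\Oh(n\log n)+(1/\eps)^{\Oh(\sqrt k)}$.
\end{corollary}

The constants in our exponents grow at least exponentially with $d$, so the algorithm of~\cite{GI25} is faster in high dimension. We also do not claim that $\Psi$ is optimal for $\eps<k^{-1/d}$.

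The algorithm is a dynamic program over a recursive partition into boxes, as in the \kmed scheme of Arora, Raghavan, and Rao~\cite{ARR98}. For each box it guesses a short description of the centers inside and of the centers outside. Portals alone do not suffice for this, because a point that pays nothing in the optimum cannot pay for a detour. We describe the centers with a precision that depends on their distance from the boundary of the box.

\emph{Centers within distance $2r$ of the boundary} are listed exactly, as members of a discrete candidate set. Some optimal solution has only $\Oh(1)$ centers in each ball of radius $r$, which limits the number of such centers for small boxes. For large boxes, we cut only along hyperplanes that have few centers nearby at all scales simultaneously. The two bounds together give $\Oh(k^{1-1/d})$. Most hyperplanes qualify, so the cuts can still be chosen at random in the analysis.

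\emph{Centers at moderate distance} are still few, by the choice of the cuts, and we list them after rounding. \emph{Distant centers} may be numerous. However, the distance to such a center has small curvature along the boundary, so a small subset of them yields almost the same distances. We select the subset by taking a net on a combination of position and gradient, an idea from the polytope approximations of Dudley~\cite{Dudley74} and of Bronshtein and Ivanov~\cite{BI75}. The permitted error decays on both sides of the threshold between moderate and distant. As a result, both the description lengths and the errors form geometric series, and we lose no factor for the number of levels.

\subsection{Related Problems}

\subparagraph{Hybrid clustering.} Besides their Euclidean scheme, Gadekar and Inamdar~\cite{GI25} treat doubling and minor-free metrics as well as powers of the distances. They also construct coresets of size $(1/\eps)^{\Oh(d)}k\log n$ in doubling dimension $d$. We use a cruder reduction of the point set, which has a short proof and takes near-linear time.

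\subparagraph{$k$-center and covering.} Agarwal and Procopiuc~\cite{AP02} solve \kcenter in time $n^{\Oh(k^{1-1/d})}$ and approximate it within $1+\eps$ in time $\Oh(n\log k)+(k/\eps)^{\Oh(k^{1-1/d})}$. Theorems~\ref{thm:exact} and~\ref{thm:main} are the hybrid counterparts of these bounds. That optimal covers have bounded density is a standard observation~\cite{HM85,AP02}. Separators with few points nearby at every scale were used for Euclidean TSP by de Berg, Bodlaender, Kisfaludi-Bak, and Kolay~\cite{BBKK18}.

\subparagraph{$k$-median in low dimension.} Following~\cite{ARR98,KR07,CFS21}, Cohen-Addad, Karthik, Saulpic, and Schwiegelshohn~\cite{CKSS26} obtained a $(1+\eps)$-approximation in time $2^{\widetilde\Oh(1/\eps^{d-1})}n\,\mathrm{polylog}\,n$ for arbitrary $k$. They also proved an almost matching Gap-ETH lower bound for the discrete problem. By Proposition~\ref{prop:lower}, no such bound independent of $k$ holds for \probname under ETH. For exact discrete \kmed, Voronoi separators give the exponent $\sqrt k$ in the plane, whereas time $n^{o(k)}$ is impossible in $\real^4$ under ETH~\cite{CMRR18}.

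\section{Bicriteria Subexponential Approximation Scheme in Euclidean Spaces}\label{sec:scheme}

Throughout, $d\ge2$ is fixed, hidden constants depend only on $d$, and $0<\eps,\delta\le1/2$. We work in the real RAM model with square roots and rounding. The closed ball of radius $\rho$ around $x$ is $\ball(x,\rho)$. A finite set is \emph{$r$-thin} if each ball of radius $r$ contains $\Oh(1)$ of its points. Thinness is preserved, with a larger constant, if $r$ changes by a constant factor or each point moves by $\Oh(r)$. We do this only a bounded number of times.

\begin{observation}\label{obs:thin}
If $r>0$, then some optimal solution is $r$-thin, and each of its centers is the closest center of a point of $P$.
\end{observation}
\begin{proof}
Take an optimal solution $F$ with as few centers as possible. The second property is then clear. The value $\dist_r(p,F)$ is the distance from $p$ to $\bigcup_{c\in F}\ball(c,r)$. If some $\ball(y,r)$ contained more than $5^d$ centers, we could replace them by at most $5^d$ centers whose balls cover $\ball(y,2r)$. The union could only grow, contradicting the choice of $F$.
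\end{proof}

\subsection{Preprocessing}

\subparagraph{Step 1.} Bounding the diameter in terms of $r$.

This step is a variant of the preprocessing in~\cite{FGISZ24}.

\begin{lemma}\label{lem:spread}
In time $\Oh(n\log n+k^2)$ we can either find a solution of cost $0$, or compute an instance $(\hat P,k,\hat r)$ on $n$ points with $\hat r>0$ and $\diam(\hat P)\le(n/\eps)^{\Oh(1)}\hat r$. In the second case, for any $1\le\beta\le2$, a $(1+\eps,\beta)$-approximation for the new instance yields a $(1+3\eps,\beta)$-approximation for $(P,k,r)$ in time $\Oh(k^2)$.
\end{lemma}
\begin{proof}
The algorithm of Feder and Greene~\cite{FG88} computes a $2$-approximate \kcenter clustering deterministically in time $\Oh(n\log k)$. Let $A$ be its set of centers and $R$ its radius. If $R\le r$, then $A$ has cost $0$. Otherwise let $\hat r\coloneqq\max\{r,\eps R/(4n)\}\le R$. Note that $R/2-r\le\OPT_r\le nR$.

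Join two points of $A$ if their distance is at most $10nR$. Translate each connected component, together with its clusters, so that different components of $A$ remain more than $10nR$ apart and the total diameter is $\Oh(k^2nR)$. This gives $\hat P$.

In either placement, consider a solution that has cost at most $2nR$ for some radius at most $2R$. Every point is within $4nR$ of its center. That center is thus within $5nR$ of the point's component of $A$, and farther than $5nR$ from all other components. Moving each center along with its closest component therefore transfers the solution to the other placement without increasing the cost. Hence $\OPT_{\hat r}(\hat P)\le\OPT_{\hat r}(P)\le\OPT_r$, and a $(1+\eps,\beta)$-approximation for the new instance gives a set $F$ with $\cost_{\beta\hat r}(P,F)\le(1+\eps)\OPT_r$.

If $\hat r=r$, we are done. Otherwise $r<R/4$, so $\OPT_r\ge R/4$ and $n\hat r\le\eps\OPT_r$. Then $\cost_{\beta r}(P,F)\le\cost_{\beta\hat r}(P,F)+2n\hat r\le(1+3\eps)\OPT_r$.
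\end{proof}

From now on, $r>0$ and $\diam(P)\le(n/\eps)^{\Oh(1)}r$.

\subparagraph{Step 2.} Reducing the number of distinct points.

We round the points in a quadtree, in the manner of Frahling and Sohler~\cite{FS05}.

\begin{lemma}\label{lem:points}
In time $\Oh(n\log(n/\eps))+(k\log n/(\eps\delta))^{\Oh(1)}$ we can compute a multiset $P'$ of $n$ points, of diameter $(n/\eps)^{\Oh(1)}r$ and with $(k\log n/(\eps\delta))^{\Oh(1)}$ distinct points, such that for all $F$ and all $\rho\ge0$,
\begin{align*}
\cost_{\rho+\delta r}(P',F)&\le\cost_\rho(P,F)+\eps\OPT_r(P),\\
\cost_{\rho+\delta r}(P,F)&\le\cost_\rho(P',F)+\eps\OPT_r(P).
\end{align*}
\end{lemma}
\begin{proof}
Start with a cube of side $2^Lr$ that contains $P$, where $L=\Oh(\log(n/\eps))$. For $s=2^Lr,\dots,4r,2r$ in turn, take the $5^dk+1$ current cubes of side $s$ that contain the most points (all of them, if there are fewer), and divide each into $2^d$ cubes of side $s/2$. This takes time $\Oh(nL)+(kL)^{\Oh(1)}$ and leaves $J=\Oh(kL)$ undivided cubes.

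Let $Q$ be an undivided cube of side $s>r$. An optimal center is at distance less than $2s$ from at most $5^d$ cubes of side $s$. So one of the divided cubes of side $s$ is at distance at least $2s$ from all optimal centers. It contains at least $|P\cap Q|$ points, and each of them pays at least $2s-r\ge s$. Hence $s\cdot|P\cap Q|\le\OPT_r(P)$.

In each undivided cube of side $s>r$, round the points to a grid so that each moves by at most $\eps s/J$. These movements add up to at most $\eps\OPT_r(P)$. In each cube of side $r$, round so that each point moves by at most $\delta r$. Both inequalities follow from the triangle inequality, and $\Oh(J(J/\eps+1/\delta)^d)$ distinct points remain.
\end{proof}

\subparagraph{Step 3.} Finding candidate centers.

We use exponential grids, as in~\cite{HPM04}, and check that they preserve thinness. Let $r_1\coloneqq(1+\delta)r$ and $r_2\coloneqq(1+2\delta)r$.

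\begin{lemma}\label{lem:candidates}
In time $(k\log n/(\eps\delta))^{\Oh(1)}$ we can compute a finite set $\fac\subset(\delta r/\sqrt d)\mathbb Z^d$ with $\diam(P'\cup\fac)\le(n/\eps)^{\Oh(1)}r$, such that some $r_2$-thin $F\subseteq\fac$ with $|F|\le k$ satisfies $\cost_{r_2}(P',F)\le(1+\eps)\OPT_{r_1}(P')$.
\end{lemma}
\begin{proof}
Let $\tau_i\coloneqq2^i\delta r$ and $\Lambda_i\coloneqq(\tau_i/\sqrt d)\mathbb Z^d$. For each $i\ge0$ with $\tau_i\le\delta r+n\cdot\diam(P')$, put into $\fac$ all points of $\Lambda_i$ within distance $2r+3\tau_i/\eps$ of $P'$. There are $\Oh(\log(n/(\eps\delta)))$ values of $i$, and each contributes $\Oh((1/\delta+1/\eps)^d)$ candidates per distinct point of $P'$.

Let $F^\star$ be the solution of Observation~\ref{obs:thin} for $P'$ and $r_1$. For $c\in F^\star$, let $a\coloneqq\dist_{r_1}(c,P')$. Then $a\le\OPT_{r_1}(P')\le n\cdot\diam(P')$. Take the largest $i$ with $\tau_i\le\delta r+\eps a$, and move $c$ to a closest point $c'$ of $\Lambda_i$. Since $\|c-c'\|\le\tau_i$ and $\eps a<2\tau_i$, we have $\dist(c',P')\le r_1+a+\tau_i\le2r+3\tau_i/\eps$. So $c'\in\fac$. For every $p\in P'$,
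\[
\dist_{r_2}(p,c')\le\dist_{r_1}(p,c)+\eps a\le(1+\eps)\dist_{r_1}(p,c).
\]
Let $F$ be the set of all points $c'$. Those with $\tau_i\le r$ arise from a thin set by movements of at most $r$. The others lie in a common lattice of spacing more than $r/\sqrt d$. Hence $F$ is thin.
\end{proof}

\subsection{Main Algorithm}\label{sec:algorithm}

The main algorithm receives a multiset $P$ with $N$ distinct points, a finite candidate set $\fac$, an integer $k$, a radius $r>0$, and an accuracy $\eps\le k^{-1/d}/8$. Its task is to compete with all $r$-thin solutions $F\subseteq\fac$ without enlarging the radius. We scale so that $r=1$. Let $L\ge2$ be an integer with $\diam(P\cup\fac)\le2^{L-2}$, and let $Z\ge2$ bound the number of candidates in any ball of radius $1$. Define
\[
M\coloneqq(k/\eps)^{\frac{d-1}{d+1}},\qquad\theta\coloneqq M/k,\qquad\lambda\coloneqq\theta/\eps=(k\eps^d)^{-\frac2{d+1}}\ge8.
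\]
These parameters satisfy
\begin{equation}\label{eq:params}
k\theta=M=(\eps\theta)^{-\frac{d-1}2}\qquad\text{and}\qquad\theta\eps^{-d}=M\lambda^{\frac{d+1}2}.
\end{equation}
In a box of scale $D$, the threshold between moderate and distant centers is $\theta D$. At a boundary point whose closest center is at distance $t>0$, we permit the error
\[
e_D(t)\coloneqq\eps D\cdot\min\bigg\{\Big(\frac t{\theta D}\Big)^2,\ \Big(\frac{\theta D}t\Big)^{1/2}\bigg\}.
\]

\begin{observation}\label{obs:error}
The following hold for every $t>0$, where the sums range over all powers of two $D$.
\begin{enumerate}
\item $e_D(t)\le\min\{t,\eps D\}$, and $e_D(t')\le\sqrt2\,e_D(t)$ whenever $t/2\le t'\le t$.
\item $\sum_De_D(t)/D=\Oh(\eps)$.
\item $\sum_D\max_{t'\le t}e_D(t')\le t/2$.
\end{enumerate}
\end{observation}
\begin{proof}
The first item holds because $\min\{a^2,a^{-1/2}\}\le\min\{a,1\}$, because $\eps\le\theta$, and because $\sqrt t\,e_D(t)$ is nondecreasing. The second sum splits at $D=t/\theta$ into two geometric series with terms at most $\eps$. The third sum is at most
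$\sum_{D\le t/\theta}\eps D+\sum_{D>t/\theta}\eps t^2/(\theta^2D)\le4t/\lambda\le t/2$.
\end{proof}

\subparagraph{Boxes.} Let $K$ be the power of two with $40k\le K<80k$. For $D\in\{1,2,4,\dots,2^L\}$, a \emph{box of scale $D$} is a product of $d$ nonempty intervals $[a,b)$ of length at most $D$ whose endpoints are multiples of $D/K$. The scale is part of the description of the box, and facets are taken to be closed. We place the origin at a point of $P$. The \emph{root} is the box $[-2^{L-1},2^{L-1})^d$ of scale $2^L$. A \emph{split} of a box of scale $D\ge2$ is a partition into boxes of scale $D/2$, obtained by at most two cuts per coordinate at multiples of $D/K$. A box has $k^{\Oh(1)}$ splits, and a split has at most $3^d$ parts (possibly only one).

\subparagraph{Markers.} For each $\omega\in2^{\mathbb Z}$, the lattice $(\omega/\sqrt d)\mathbb Z^d$ partitions space into half-open cubes of diameter $\omega$, which we call \emph{cells}. Let $Q(c,\omega)$ be the cell of diameter $\omega$ that contains $c$, and let $Q(c,0)\coloneqq\{c\}$. Then $Q(c,\omega)\subseteq Q(c,\omega')$ for $\omega\le\omega'$.

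A \emph{marker} is either a cell or a \emph{point marker} $\{c\}$ with $c\in\fac$. It represents the promise that it contains a center. A point set \emph{hits} a set $\cQ$ of markers if it intersects every one of them. We write $\cQ\Rightarrow\cQ'$ if each marker of $\cQ'$ contains a marker of $\cQ$. In that case every set that hits $\cQ$ also hits $\cQ'$. Finally, let
\[
\far(p,\cQ)\coloneqq\min_{Q\in\cQ}\ \sup_{y\in Q}\|p-y\|,
\]
with $\min\emptyset=\infty$. If $G$ hits $\cQ$, then $\dist(p,G)\le\far(p,\cQ)$.

\subparagraph{Admissible sets.} Let $B$ be a box of scale $D$, and let $C$ be a sufficiently large constant. Let $U_*$ be the set of point markers within distance $2$ of $\partial B$. For each integer $j$ such that $t_j\coloneqq2^j\theta D$ is at most $2\sqrt dD$, let $\rho_j$ be the largest power of two that is at most $e_D(t_j)/4$. For each such $j$ and each facet $\Gamma$ of $B$, let $U_{\Gamma,j}$ be the set of cells that have diameter in $[\rho_j,2t_j]$ and contain a point within distance $4t_j$ of $\Gamma$. Put
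\[
a_*\coloneqq C\min\{k/D,\ D^{d-1}\},\qquad a_j\coloneqq CM\min\{2^j,\ 2^{-j/4}\}.
\]
A set of markers is \emph{admissible} for $B$ if it can be formed by taking at most $a_*$ markers from $U_*$ and at most $a_j$ markers from each $U_{\Gamma,j}$.

\begin{algorithm}[ht]
\caption{\texttt{BoxClustering}$(B,q,\In,\Out)$, with memoization}\label{alg:main}
\begin{algorithmic}[1]
\Statex $B$ is a box, $0\le q\le k$, and $\In,\Out$ are admissible for $B$.
\State $(v,G)\gets(\infty,\emptyset)$
\If{$\In$ contains only point markers and $|\In|\le q$}
\State $v\gets\sum_{p\in P\cap B}\max\{\far(p,\In\cup\Out)-1,0\}$ and $G\gets\{c:\{c\}\in\In\}$\label{lin:stop}
\EndIf
\If{$B$ has scale at least $2$ and $B\cap\fac\ne\emptyset$}
\For{each split $B_1,\dots,B_s$ of $B$ and all integers $q_1,\dots,q_s\ge0$ with $\sum_iq_i\le q$}
\For{each choice of sets $\In_i,\Out_i$ admissible for $B_i$, $1\le i\le s$}
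\If{$\bigcup_i\In_i\Rightarrow\In$, and $\big(\Out\cup\bigcup_{i'\ne i}\In_{i'}\big)\Rightarrow\Out_i$ for all $i$}\label{lin:check}
\State $(v_i,G_i)\gets\texttt{BoxClustering}(B_i,q_i,\In_i,\Out_i)$ for all $i$
\State \textbf{if} $\sum_iv_i<v$ \textbf{then} $(v,G)\gets(\sum_iv_i,\bigcup_iG_i)$\label{lin:combine}
\EndIf
\EndFor
\EndFor
\EndIf
\State \Return $(v,G)$
\end{algorithmic}
\end{algorithm}

A call of Algorithm~\ref{alg:main} is responsible for the points of $P\cap B$. It may open $q$ centers, must keep the promises in $\In$, and may rely on those in $\Out$. In line~\ref{lin:stop}, it opens exactly the promised points and charges each point of $P\cap B$ for its best marker. Alternatively, it splits the box. Line~\ref{lin:check} then checks that the parts keep the promises of $B$, and that each part relies only on what was promised to $B$ or is promised by the other parts. The output of the main algorithm is the set $G$ returned by the \emph{initial call} $\texttt{BoxClustering}(\text{root},k,\emptyset,\emptyset)$.

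\subsection{Analysis}

We first check that the returned value is an upper bound on the cost of the returned set. Most of the work goes into showing that this value is small.

\paragraph*{Invariant.} If $\texttt{BoxClustering}(B,q,\In,\Out)$ returns $(v,G)$ with $v<\infty$, then
\begin{enumerate}
\item $G\subseteq\fac$, $|G|\le q$, and $G$ hits $\In$, and
\item $\cost_1(P\cap B,G\cup H)\le v$ for every finite set $H$ that hits $\Out$.
\end{enumerate}

\paragraph*{Proof of Correctness.} We prove the invariant by induction on the scale. It is immediate for a pair from line~\ref{lin:stop}, since $G\cup H$ hits $\In\cup\Out$. For a pair from line~\ref{lin:combine}, the set $G$ hits every $\In_i$. By line~\ref{lin:check}, $G$ hits $\In$, and $G\cup H$ hits every $\Out_i$. The induction hypothesis gives $\cost_1(P\cap B_i,G\cup H)\le v_i$, and we sum over $i$. In particular, the initial call satisfies $\cost_1(P,G)\le v$.

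Now fix a nonempty $1$-thin set $F\subseteq\fac$ with $|F|\le k$. We call its points \emph{centers} and write $f(x)\coloneqq\dist(x,F)$. We will exhibit a tree of calls whose value is at most $(1+\Oh(\eps))\cost_1(P,F)$. The tree depends on $F$ and on random choices. It is used only in the analysis.

\subparagraph{Choosing the boxes.} An axis-parallel hyperplane is \emph{$D$-sparse} if, for every $t\ge0$, at most $Kt/D$ centers lie within distance $t$ of it. Such a hyperplane is also $D'$-sparse for all $D'\le D$, and its distance from every center is at least $D/K$. The next claim is a discrete form of the Hardy--Littlewood maximal inequality.

\begin{claim}\label{cl:sparse}
In each coordinate direction, at most $5k$ of the hyperplanes at multiples of $D/K$ are not $D$-sparse.
\end{claim}
\begin{proof}
Project the centers to the coordinate axis, keeping multiplicities, and rescale so that $D/K=1$. Call an integer $z$ \emph{bad} if its hyperplane is not $D$-sparse. For a bad $z$ there is an integer $1\le m_z\le k$ such that $[z-m_z,z+m_z]$ contains at least $m_z$ centers. Scan these intervals in order of nonincreasing $m_z$, and keep an interval if it is disjoint from all those kept before. The kept values $m_z$ sum to at most $k$. Every bad integer is within $2m_z$ of some kept $z$. So the number of bad integers is at most $\sum_{z\text{ kept}}(4m_z+1)\le5k$.
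\end{proof}

We build a random tree $T$ of boxes, starting from the root. A box is a leaf if it has scale $1$ or contains no center. Any other box, of scale $D$, is split as follows. For each coordinate, with interval $[a,b)$, consider the two windows
\[
[a+D/4,\ a+D/2)\qquad\text{and}\qquad[a+D/2,\ a+3D/4).
\]
Each window contains $K/4\ge10k$ multiples of $D/K$. By Claim~\ref{cl:sparse}, at least $K/8$ of them give $D$-sparse hyperplanes. Choose one of these uniformly at random in each window, and cut there if the position is less than $b$. The resulting intervals have length at most $D/2$, so this is a split. For a center $c$, let $B_D(c)$ be the box of $T$ of scale $D$ that contains $c$. It exists at every scale.

\begin{claim}\label{cl:tree}
The tree $T$ has the following properties.
\begin{enumerate}
\item For every box $B\in T$ of scale $D$, the facets of $B$ lie in $D$-sparse hyperplanes, and $0<f(x)\le2\sqrt dD$ for all $x\in\partial B$.
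\item For every center $c$, scale $D$, and $t>0$, we have $\Pr[\dist(c,\partial B_D(c))\le t]=\Oh(t/D)$.
\end{enumerate}
\end{claim}
\begin{proof}
The hyperplanes that bound the root are at distance at least $2^L/4$ from all centers. As $k\le K/4$, they are $2^L$-sparse. Any other facet of $B$ lies in a cut chosen for an ancestor of $B$. This proves sparsity, which implies $f>0$ on $\partial B$. The upper bound on $f$ holds because $B$ or its parent contains a center.

For the second item, assume $t<D/4$, as otherwise the bound is trivial. Then the event requires $c$ to be within distance $t$ of one of the $2d$ hyperplanes chosen for $B_{D'}(c)$, for some $D'>D$. Condition on $B_{D'}(c)$ and consider one of these hyperplanes. If $t<D'/K$, then it is not within distance $t$ of $c$, by sparsity. Otherwise at most $2tK/D'+1\le3tK/D'$ of its at least $K/8$ possible positions are that close. In both cases the probability is at most $24t/D'$. Summing over the hyperplanes and over $D'$ gives the claim.
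\end{proof}

\subparagraph{Choosing the markers.} A \emph{summary} is a function $w\colon F\to\{0\}\cup2^{\mathbb Z}\cup\{\infty\}$. It records how precisely each center is known, where $\infty$ means that the center is forgotten. Define
\[
\cQ(w)\coloneqq\{Q(c,w(c)):w(c)<\infty\},\qquad h_w(x)\coloneqq\min_{c\in F}\big(\|x-c\|+w(c)\big).
\]
Comparisons and minima of summaries are pointwise. We have $\far(x,\cQ(w))\le h_w(x)$ and $h_w(x)\le h_w(y)+\|x-y\|$. Since cells are nested,
\begin{equation}\label{eq:implies}
w\ge\min\{w_1,\dots,w_s\}\quad\text{implies}\quad\cQ(w_1)\cup\dots\cup\cQ(w_s)\Rightarrow\cQ(w).
\end{equation}
The following lemma is the main step. It shows that any summary can be coarsened to an admissible one with little loss on the boundary of a box.

\begin{lemma}\label{lem:compress}
Let $B\in T$ have scale $D$, and let $w$ be a summary. There is a summary $w'\ge w$ such that
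\begin{enumerate}
\item $\cQ(w')$ is admissible for $B$,
\item $w'(c)=0$ whenever $w(c)=0$ and $\dist(c,\partial B)\le2$, and
\item $h_{w'}(x)\le h_w(x)+e_D(f(x))$ for every $x\in\partial B$ with $h_w(x)\le2f(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By sparsity, at most $4dK/D$ centers are within distance $2$ of $\partial B$. This neighborhood of $\partial B$ can be covered by $\Oh(D^{d-1})$ unit balls, so by thinness it also contains only $\Oh(D^{d-1})$ centers. Hence
\begin{equation}\label{eq:near}
|\{c\in F:\dist(c,\partial B)\le2\}|\le a_*.
\end{equation}

For a facet $\Gamma$ and an integer $j$ with $t_j\le2\sqrt dD$, let
\[
X_{\Gamma,j}\coloneqq\{x\in\Gamma:\ t_j\le f(x)<2t_j\ \text{ and }\ h_w(x)\le2f(x)\}.
\]
By Claim~\ref{cl:tree}, these sets cover all points $x$ in the third item. For $x\in X_{\Gamma,j}$, fix a center $c_x$ that attains $h_w(x)$. From $f(x)\le\|x-c_x\|$ and $\|x-c_x\|+w(c_x)\le2f(x)$ we get
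\begin{equation}\label{eq:range}
t_j\le\|x-c_x\|<4t_j\qquad\text{and}\qquad w(c_x)<2t_j.
\end{equation}

\begin{claim}\label{cl:select}
There is a set $S_{\Gamma,j}\subseteq\{c_x:x\in X_{\Gamma,j}\}$ of size at most $a_j$ such that, for every $x\in X_{\Gamma,j}$, some $c\in S_{\Gamma,j}$ satisfies $\|x-c\|+w(c)\le h_w(x)+e_D(t_j)/4$.
\end{claim}
\begin{proof}
If $j\le0$, take all the centers $c_x$. By \eqref{eq:range}, sparsity, and \eqref{eq:params}, there are at most $4Kt_j/D=\Oh(M2^j)$ of them.

Let $j>0$ and write $t=t_j$. For $x\in X_{\Gamma,j}$, let $u_x$ be the orthogonal projection of the unit vector $(x-c_x)/\|x-c_x\|$ onto the linear hyperplane parallel to $\Gamma$. Put $y_x\coloneqq2x-tu_x$. For vectors $a\ne0$ and $v$, we have
\[
\|a+v\|\le\frac{\|a+v\|^2+\|a\|^2}{2\|a\|}=\|a\|+\Big\langle\frac a{\|a\|},v\Big\rangle+\frac{\|v\|^2}{2\|a\|}.
\]
Let $x,x'\in X_{\Gamma,j}$ and $v=x-x'$, which is parallel to $\Gamma$. Applying this inequality twice and using \eqref{eq:range}, we obtain
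\begin{align*}
\|x-c_{x'}\|+w(c_{x'})&\le h_w(x')+\langle u_{x'},v\rangle+\|v\|^2/(2t),\\
h_w(x')\le\|x'-c_x\|+w(c_x)&\le h_w(x)-\langle u_x,v\rangle+\|v\|^2/(2t).
\end{align*}
Since $t(u_{x'}-u_x)=y_x-y_{x'}-2v$, these combine to
\begin{equation}\label{eq:net}
\|x-c_{x'}\|+w(c_{x'})-h_w(x)\le\frac{\langle y_x-y_{x'},v\rangle-\|v\|^2}t\le\frac{\|y_x-y_{x'}\|^2}{4t}.
\end{equation}

Let $\sigma\coloneqq\sqrt{t\,e_D(t)}=D\sqrt{\eps\theta}\cdot2^{j/4}$. Note that $\sigma\le t=\Oh(D)$. The points $y_x$ lie in a common hyperplane and form a set of diameter $\Oh(D)$. They can therefore be partitioned into $\Oh((D/\sigma)^{d-1})$ nonempty classes of diameter at most $\sigma$. By \eqref{eq:params}, this number is $\Oh(M2^{-j(d-1)/4})$, which is at most $a_j$. Choose one point $y_{x'}$ from each class and put $c_{x'}$ into $S_{\Gamma,j}$. If $y_x$ is in the class of $y_{x'}$, then the right-hand side of \eqref{eq:net} is at most $\sigma^2/(4t)=e_D(t)/4$.
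\end{proof}

Set $w'(c)\coloneqq0$ for the centers in the second item. For every other center, set
\[
w'(c)\coloneqq\min_{(\Gamma,j):\ c\in S_{\Gamma,j}}\max\{w(c),\rho_j\}.
\]
This is a finite minimum, since $a_j\ge1$ for only finitely many $j$, and it equals $\infty$ if there is no such pair. Clearly $w'\ge w$.

By \eqref{eq:near}, $\cQ(w')$ has at most $a_*$ point markers, and they belong to $U_*$. Suppose that $0<w'(c)<\infty$ and that $(\Gamma,j)$ attains the minimum. Then $Q(c,w'(c))\in U_{\Gamma,j}$, by \eqref{eq:range} and $\rho_j\le t_j$. Each pair $(\Gamma,j)$ accounts for at most $|S_{\Gamma,j}|\le a_j$ cells, so $\cQ(w')$ is admissible.

Finally, every $c\in S_{\Gamma,j}$ has $w'(c)\le w(c)+\rho_j$. For $x\in X_{\Gamma,j}$, Claim~\ref{cl:select} and Observation~\ref{obs:error}(1) thus give
$h_{w'}(x)\le h_w(x)+e_D(t_j)/2\le h_w(x)+e_D(f(x))$.
\end{proof}

We call $w'$ the \emph{compression of $w$ at $B$}. We now give each box $B\in T$ two summaries, $\win_B$ and $\wout_B$. For the root, both are identically $\infty$. For the other boxes, we first define $\win$ from the leaves upward and then $\wout$ from the root downward.
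\begin{itemize}
\item If $B$ is a leaf, then $\win_B$ is $0$ on $F\cap B$ and $\infty$ elsewhere.
\item If $B$ is not the root and has children $B_1,\dots,B_s$, then $\win_B$ is the compression of $\min_i\win_{B_i}$ at $B$.
\item If $B$ has children $B_1,\dots,B_s$, then $\wout_{B_i}$ is the compression of $\min\{\wout_B,\min_{i'\ne i}\win_{B_{i'}}\}$ at $B_i$.
\end{itemize}
With the box $B$ we associate the call
\[
\texttt{BoxClustering}\big(B,\ |F\cap B|,\ \cQ(\win_B),\ \cQ(\wout_B)\big).
\]
All these marker sets are admissible. For $\win_B$ at a leaf this follows from \eqref{eq:near}, because a leaf either has no center or has scale $1$, in which case all its centers are within distance $2$ of its boundary. The other sets are empty or come from Lemma~\ref{lem:compress}. Each internal box contains a point of $\fac$, and by \eqref{eq:implies} the calls of its children pass the test in line~\ref{lin:check}. At each leaf, line~\ref{lin:stop} is executed. By induction over $T$, the value $v$ of the initial call satisfies
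\begin{equation}\label{eq:value}
v\le\sum_{p\in P}\max\{\mu(p)-1,0\},\qquad\text{where }\ \mu(p)\coloneqq\far\big(p,\ \cQ(\win_{B_p})\cup\cQ(\wout_{B_p})\big)
\end{equation}
and $B_p$ is the leaf that contains $p$. This holds for every outcome of the random choices.

\subparagraph{The charge of a single point.} Fix $p\in P$ and a center $c$ closest to $p$, and let $\ell\coloneqq\|p-c\|$. If $c\in B_p$, then $\mu(p)\le\ell$, and we put $\err(p)\coloneqq0$.

Otherwise, let $A_1,\dots,A_m$ be the boxes on the path in $T$ from the leaf of $c$ to $B_p$, with the lowest common ancestor omitted. Let $D_i$ be the scale of $A_i$. Each scale occurs at most twice, and each $A_i$ contains exactly one of $c$ and $p$. Put $w_i\coloneqq\win_{A_i}$ if $c\in A_i$, and $w_i\coloneqq\wout_{A_i}$ if $p\in A_i$. By construction, $w_1(c)=0$ and $\mu(p)\le h_{w_m}(p)$. Moreover, for $i\ge2$, the summary $w_i$ is the compression at $A_i$ of some summary $\bar w_i\le w_{i-1}$.

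Let $x_i\in\partial A_i$ be the point where the segment from $c$ to $p$ leaves or enters $A_i$, and let $\ell_i\coloneqq\|x_i-c\|$. The boxes that contain $c$ form an increasing chain, those that contain $p$ form a decreasing chain, and boxes from different chains are disjoint. So the points $x_i$ appear in order along the segment, and $0<\ell_1\le\dots\le\ell_m\le\ell$. The center $c$ is closest to every point of the segment, so $f(x_i)=\ell_i$. Define
\[
\err(p)\coloneqq\sum_{i=1}^me_{D_i}(\ell_i).
\]

\subparagraph{Case 1. Nearby center: $\ell\le2$.} Here $\dist(c,\partial A_i)\le2$ for all $i$. By Lemma~\ref{lem:compress}(2) and induction, $w_i(c)=0$ for all $i$. Hence $\mu(p)\le\ell$, and $p$ contributes at most $\dist_1(p,F)$ to \eqref{eq:value}.

\subparagraph{Case 2. Distant center: $\ell>2$.} We show that $\err(p)$ bounds the loss and that it is small on average.

\begin{claim}\label{cl:accumulate}
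$\mu(p)\le\ell+\err(p)$ and $\err(p)\le\ell$.
\end{claim}
\begin{proof}
We may assume that $c\notin B_p$. Let $E_i\coloneqq\sum_{i'\le i}e_{D_{i'}}(\ell_{i'})$. Each scale occurs at most twice and $\ell_{i'}\le\ell_i$, so Observation~\ref{obs:error}(3) gives $E_i\le\ell_i$. In particular, $\err(p)=E_m\le\ell$.

We show by induction that $h_{w_i}(x_i)\le\ell_i+E_i$. For $i=1$ this follows from $w_1(c)=0$. For $i\ge2$,
\[
h_{\bar w_i}(x_i)\le h_{w_{i-1}}(x_{i-1})+(\ell_i-\ell_{i-1})\le\ell_i+E_{i-1}\le2\ell_i=2f(x_i).
\]
So Lemma~\ref{lem:compress}(3) applies at $x_i$ and gives $h_{w_i}(x_i)\le\ell_i+E_i$. Finally, $\mu(p)\le h_{w_m}(x_m)+(\ell-\ell_m)\le\ell+E_m$.
\end{proof}

\begin{claim}\label{cl:expect}
$\mathbb E[\err(p)]=\Oh(\eps\ell)$.
\end{claim}
\begin{proof}
Each $\ell_i$ lies in $(t/2,t]$ for exactly one $t\in\{\ell,\ell/2,\ell/4,\dots\}$. Fix such a $t$ and a scale $D$. At most two indices $i$ have $D_i=D$ and $\ell_i\in(t/2,t]$, and each contributes at most $\sqrt2\,e_D(t)$ to $\err(p)$. For such an index, $A_i$ either equals $B_D(c)$ or is disjoint from it. Thus $x_i$ is not in the interior of $B_D(c)$, and $\dist(c,\partial B_D(c))\le t$. By Claim~\ref{cl:tree}(2) and Observation~\ref{obs:error}(2),
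\[
\mathbb E[\err(p)]\le\sum_t\sum_D2\sqrt2\,e_D(t)\cdot\Oh(t/D)=\sum_t\Oh(\eps t)=\Oh(\eps\ell).\qedhere
\]
\end{proof}

In Case 2 we have $\ell\le2(\ell-1)=2\,\dist_1(p,F)$. So the expected contribution of $p$ to \eqref{eq:value} is at most $(1+\Oh(\eps))\dist_1(p,F)$. This completes the case analysis, and we can state the guarantee of the main algorithm.

\begin{lemma}\label{lem:key}
In the setting of Section~\ref{sec:algorithm}, the initial call returns a set $G\subseteq\fac$ with $|G|\le k$ such that $\cost_r(P,G)\le(1+\Oh(\eps))\cost_r(P,F)$ for every $r$-thin $F\subseteq\fac$ with $|F|\le k$. It takes time
\[
(N\cdot|\fac|\cdot L)^{\Oh(1)}\cdot Z^{\Oh(k^{1-1/d})}\cdot2^{\Oh(\Psi(k,\eps))}.
\]
\end{lemma}
\begin{proof}
The value $v$ does not depend on $T$. Taking expectations in \eqref{eq:value} and applying the invariant proves the bound on the cost. For the running time, we count the admissible sets.

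\begin{claim}\label{cl:count}
Every box has at most $W\coloneqq Z^{\Oh(k^{1-1/d})}\cdot2^{\Oh(\Psi(k,\eps))}$ admissible sets. Each has size $\Oh(k)$, and they can be listed in time $W^{\Oh(1)}$.
\end{claim}
\begin{proof}
For reals $0<a\le b$, a set with at most $b$ elements has at most $(3b/a)^a$ subsets of size at most $a$.

For the point markers, let $\xi\coloneqq\max\{1,D/k^{1/d}\}$. Then $a_*\le Ck^{1-1/d}/\xi$ and $|U_*|=\Oh(D^{d-1}Z)=\Oh(a_*\xi^dZ)$. The logarithm of the number of choices is therefore
\[
\Oh\big(k^{1-1/d}(\log Z+\log\xi)/\xi\big)=\Oh(k^{1-1/d}\log Z).
\]

The cells of $U_{\Gamma,j}$ lie within distance $6t_j=\Oh(D)$ of $\Gamma$, in a region of volume $\Oh(D^{d-1}t_j)$. Also, $\rho_j>e_D(t_j)/8\ge\eps D\,4^{-|j|}/8$. Summing a geometric series over the diameters and using \eqref{eq:params}, we get
\[
|U_{\Gamma,j}|=\Oh(D^{d-1}t_j/\rho_j^d)=\Oh\big(\theta\eps^{-d}\,2^{(2d+1)|j|}\big)\le a_j\cdot\lambda^{\Oh(1)}2^{\Oh(|j|)}.
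\]
So the logarithm of the number of choices for all cells is $\Oh\big(\sum_ja_j(\log\lambda+|j|)\big)$.

As $a_j\le CM2^{-|j|/4}$, this sum is $\Oh(M\log\lambda)$. If $M>k$, we have a better bound. In that case $1<\theta\le\lambda$, and the largest permitted index $j_0$ has $2^{j_0}=\Theta(1/\theta)$, so $|j_0|=\Oh(\log\lambda)$. Using $a_j\le CM2^j$, the sum is $\Oh(M2^{j_0}\log\lambda)=\Oh(k\log\lambda)$. Thus it is $\Oh(\Psi(k,\eps))$ in both cases. The same estimates give $\sum_ja_j=\Oh(\min\{k,M\})$. To list the admissible sets, we enumerate the above choices for the indices with $a_j\ge1$.
\end{proof}

A given point lies in $k^{\Oh(1)}$ boxes of each scale. Every box reached by the algorithm is the root or a part of a split of a box that meets $\fac$. So there are $|\fac|\cdot L\cdot k^{\Oh(1)}$ such boxes, and each has at most $(k+1)W^2$ distinct calls. Apart from its recursive calls, a call takes time $N\cdot(kW)^{\Oh(1)}$, since a split has at most $3^d$ parts. Finally, $k^{\Oh(1)}\le Z^{\Oh(k^{1-1/d})}$.
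\end{proof}

It remains to combine this lemma with the preprocessing.

\mainthm*
\begin{proof}
By Lemma~\ref{lem:spread}, after dividing $\eps$ by $3$, we may assume that $r>0$ and $\diam(P)\le(n/\eps)^{\Oh(1)}r$. Let $\delta'\coloneqq\delta/3$ and $\eps'\coloneqq\min\{\eps/C',k^{-1/d}/8\}$ for a large constant $C'$. Then $\Psi(k,\eps')=\Oh(\Psi(k,\eps)+k^{1-1/d})$.

Apply Lemmas~\ref{lem:points} and~\ref{lem:candidates} with $\eps'$ and $\delta'$. Then apply Lemma~\ref{lem:key} to $P'$ and $\fac$, with radius $r_2=(1+2\delta')r$ and accuracy $\eps'$. Its output $G$ satisfies
\begin{align*}
\cost_{(1+\delta)r}(P,G)&\le\cost_{r_2}(P',G)+\eps'\OPT_r(P)\tag{Lemma~\ref{lem:points}}\\
&\le(1+\Oh(\eps'))\OPT_{r_1}(P')+\eps'\OPT_r(P)\tag{Lemmas~\ref{lem:key} and~\ref{lem:candidates}}\\
&\le(1+\Oh(\eps'))\OPT_r(P).\tag{Lemma~\ref{lem:points}}
\end{align*}
For large enough $C'$, this is at most $(1+\eps)\OPT_r(P)$.

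Since $\fac\subset(\delta'r/\sqrt d)\mathbb Z^d$, we can take $Z=\Oh(\delta^{-d})$. The quantities $N$, $|\fac|$, and $L$ are polynomial in $k\log n/(\eps\delta)$. Let $\Phi\coloneqq k^{1-1/d}\log(1/\delta)+\Psi(k,\eps)$. From $d\log(1/\eps)=\log k+\log(1/(k\eps^d))$ we get $k/(\eps\delta)\le2^{\Oh(\Phi)}$. The total time is therefore $\Oh(n\log(n/\eps))+(\log n)^{\Oh(1)}2^{\Oh(\Phi)}$. Using $n\log(1/\eps)\le n\log n+\eps^{-2}$ and $ab\le a^2+b^2$, this is $\Oh(n\log n)+2^{\Oh(\Phi)}$.
\end{proof}

\paragraph*{Keeping the Radius.} Lemma~\ref{lem:key} does not enlarge the radius. To prove Theorem~\ref{thm:exact}, we skip Step 2 and use a different candidate set.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
As above, we may assume that $r>0$, $\diam(P)\le(n/\eps)^{\Oh(1)}r$, and $\eps\le k^{-1/d}/8$, and it suffices to achieve the factor $1+\Oh(\eps)$. We run two procedures and return the better solution.

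The first is Theorem~\ref{thm:main} with $\delta=\eps/n$. Its output $G$ satisfies $\cost_r(P,G)\le(1+\eps)\OPT_r+\eps r$, which suffices if $\OPT_r\ge r$.

The second handles $\OPT_r<r$. Let $r^\star$ be the optimal \kcenter radius and $\gamma\coloneqq\max\{r^\star-r,0\}$. Then $\gamma\le\OPT_r\le n\gamma$. We try all $\Oh(n^{d+1})$ possible values of $r^\star$. Let $\mathcal B$ be the family of balls that are centered at points of $P$ and have a radius of the form $r+i\eps\gamma/n\le3r$, where $0\le i\le\lceil n^2/\eps\rceil$. By strict convexity, a nonempty intersection of balls has a unique \emph{lowest} point, meaning a point of smallest first coordinate. Let $\fac$ consist of the lowest points of all nonempty intersections of between $1$ and $d$ balls of $\mathcal B$. Then $|\fac|=(n/\eps)^{\Oh(1)}$.

In fact, $\fac$ contains the lowest point $y$ of every nonempty intersection of balls of $\mathcal B$. To see this, note that these balls and the open halfspace below $y$ have no common point. By Helly's theorem, the same holds for a subfamily of at most $d+1$ of these sets, which must include the halfspace. So $y$ is the lowest point of the intersection of the at most $d$ balls in the subfamily.

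Let $F^\star$ be the solution of Observation~\ref{obs:thin}. Every $p\in P$ has $\dist(p,F^\star)\le r+\OPT_r\le\min\{2r,r+n\gamma\}$. So $\mathcal B$ contains a ball around $p$ whose radius $\rho_p$ satisfies
\[
\dist(p,F^\star)\le\rho_p\le r+\dist_r(p,F^\star)+\eps\gamma/n.
\]
For $c\in F^\star$, intersect the balls $\ball(p,\rho_p)$ over all points $p$ for which $c$ is a closest center. The intersection contains $c$. Replace $c$ by its lowest point, which belongs to $\fac$. In total, the cost increases by at most $\eps\gamma\le\eps\OPT_r$. Each center moves by at most $6r$, so the new solution is $r$-thin. Now apply Lemma~\ref{lem:key} with $Z=|\fac|+1$.

Both procedures take time $(n/\eps)^{\Oh(k^{1-1/d})}2^{\Oh(\Psi(k,\eps))}$. Since $k\eps^d\le1$, we have $\min\{k,M\}\ge k^{1-1/d}$. Hence $k^{1-1/d}\log(1/\eps)\le k^{1-1/d}\log k+\Psi(k,\eps)$, and the claimed bound follows from $k\le n$.
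\end{proof}

\paragraph*{The Plane.} We use the following special case of the \textsc{Disjoint Network Coverage} algorithm of Marx and Pilipczuk, in which all objects are single vertices of radius and cost zero.

\begin{proposition}[\cite{MP15}]\label{prop:mp}
Suppose we are given an edge-weighted planar graph, a set $\fac$ of its vertices, an integer $k\le|\fac|$, and a set of clients. Each client has a vertex, a sensitivity, and a prize. A client is covered if its distance to some selected vertex is at most its sensitivity. Then $k$ vertices of $\fac$ that maximize the total prize of the covered clients can be found in time $|\fac|^{\Oh(\sqrt k)}$ times a polynomial in the input size.
\end{proposition}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
If $\eps\ge k^{-1/2}$, apply Theorem~\ref{thm:main}. Otherwise $k<\eps^{-2}$, and the preprocessing with $\delta=\eps$ leaves $(\log n/\eps)^{\Oh(1)}$ distinct points and candidates. We replace Lemma~\ref{lem:key} in the proof of Theorem~\ref{thm:main} by an exact algorithm. We may assume that $k\le|\fac|$.

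Draw all segments between $P'$ and $\fac$, and subdivide them at all endpoints and crossings. In the resulting planar graph, the distances between $P'$ and $\fac$ are the Euclidean ones. Let $\psi(s)\coloneqq\max\{s-r_2,0\}$. Consider a point $p\in P'$ of multiplicity $\nu$ whose distances to the candidates are $s_1\le\dots\le s_m$. For each $i<m$, create a client at $p$ with sensitivity $s_i$ and prize $\nu(\psi(s_{i+1})-\psi(s_i))$. A nonempty set $F\subseteq\fac$ collects $\nu(\psi(s_m)-\dist_{r_2}(p,F))$ from these clients. So Proposition~\ref{prop:mp} minimizes $\cost_{r_2}(P',F)$ in time $(\log n/\eps)^{\Oh(\sqrt k)}$. Since $(\log n)^a\le\sqrt n\cdot(\Oh(a))^a$ and $k<\eps^{-2}$, this is $\Oh(n)+(1/\eps)^{\Oh(\sqrt k)}$.
\end{proof}

\paragraph*{Powers of Distances.} \textsc{Hybrid $(k,z)$-Clustering}~\cite{FGISZ24} has the objective $\sum_{p\in P}\dist_r(p,F)^z$. For $z=2$ it combines \kcenter with $k$-\textsc{Means}.

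\begin{theorem}
For every fixed integer $z\ge1$, Theorems~\ref{thm:main} and~\ref{thm:exact} hold for \textsc{Hybrid $(k,z)$-Clustering}, with hidden constants that depend on $d$ and $z$.
\end{theorem}
\begin{proof}
After dividing $\eps$ by a constant, it suffices to approximate the $\ell_z$-norm of the vector $(\dist_r(p,F))_{p\in P}$. Read $\cost$ and $\OPT$ as this norm. It is monotone, satisfies the triangle inequality, and lies between the largest entry and the sum of the entries. Observation~\ref{obs:thin}, Lemmas~\ref{lem:spread} and~\ref{lem:candidates}, and the reduction in the proof of Theorem~\ref{thm:exact} use no other property of the cost. In Lemma~\ref{lem:points}, the same argument gives $s\cdot|P\cap Q|^{1/z}\le\OPT_r(P)$. So the movements in the cubes of side greater than $r$ form a vector of norm at most $\eps\OPT_r(P)$, as required.

In line~\ref{lin:stop} of the algorithm, raise each summand to the power $z$. The invariant and \eqref{eq:value} then hold for sums of $z$-th powers, and Case 1 is unchanged. In Case 2, Claim~\ref{cl:accumulate} gives $\err(p)\le\ell\le2(\ell-1)$, and so
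\[
(\ell-1+\err(p))^z\le(\ell-1)^z+z\,3^{z-1}(\ell-1)^{z-1}\err(p).
\]
By Claim~\ref{cl:expect}, the right-hand side has expectation at most $(1+\Oh(\eps))(\ell-1)^z$. Hence Lemma~\ref{lem:key} holds as well.
\end{proof}

\section{Conclusion and Future Directions}

We have shown that, in fixed dimension, \probname can be approximated with the same exponent $k^{1-1/d}$ as \kcenter, which is optimal under ETH. This holds both with and without an enlarged radius, and for cost accuracy as fine as $1+k^{-1/d}$.

For finer accuracy and $d\ge3$, our running time contains the additional factor $2^{\Oh(\Psi(k,\eps))}$, for which we have proved no matching lower bound. Another question concerns centers that must be chosen from a prescribed set. Observation~\ref{obs:thin} places new centers freely, and we do not know whether the dependence on $\delta$ in Theorem~\ref{thm:main} survives this restriction. Finally, one may ask for time polynomial in both $n$ and $k$. It would be interesting to determine for which constants $\beta$ a $(1+\eps,\beta)$-approximation is then possible in fixed dimension.

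\end{document}
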